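# Local Visual Autoregressive Transformers Need $\Theta(w^2 d\log^*(n/w))$ Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Li, Ke, Liang, Shi and Song proved that a Visual Autoregressive (VAR) transformer needs $\Omega(n^2d)$ memory to produce an $n\times n$ map of $d$-dimensional tokens. They left open how much structural constraints can save. We answer this for attention windows of radius $w$, allowing any generation order and any fixed positive fraction of recomputation. If tokens attend to a window at every scale, the optimal memory is $\Theta(w^2d\log(2n/w))$ words. If each scale sees only the up-interpolated previous scale, as in Markovian VAR, it is $\Theta(w^2d\log^*(2n/w))$ words. Thus the dependence on resolution falls from quadratic to an iterated logarithm, but cannot be removed. The lower bounds are unconditional: they hold for explicit one-layer, one-head models against arbitrary randomized algorithms. Their main ingredient is a direct-sum argument that charges the needs of many time horizons to a single memory state.

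## 1 Introduction

Image generators are used at ever higher resolutions, and memory often limits the resolution they can reach. The VAR transformer [TJY+24] builds an image as a pyramid of token maps, each attending to those before it. Cao et al. [CLK+25] showed that its key-value (KV) cache needs $\Omega(n^2d)$ bits when $d=\Omega(\log n)$, and concluded that savings must come from additional structure.

The natural structure for images is locality. For text, a sliding window makes memory essentially independent of sequence length [HO25]. For images, MVAR [ZLH+25] restricts attention to a spatial window and to the adjacent scale, and reports no loss of quality.

**Problem 1.1.** *How far can local attention reduce the $\Omega(n^2d)$ bound?*

Locality alone does not help if the inputs are consumed once, scale by scale (Remark 4.10). We therefore let the algorithm choose its schedule.

**Definition 1.2** (Generation with overhead $\epsilon$, informal version of Definition 3.3). Each of the $M\approx 4n^2/3$ tokens has an input, such as its sampling noise. An algorithm may read $(1+\epsilon)M$ inputs, in any order. It must emit the last token map to a write-only output, also in any order.

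Caching a window at every scale uses about $w^2\log n$ token states. Recomputing all coarse scales for each tile uses about $w^2$ states, but multiplies the work by $\log n$.

**Problem 1.3.** *Can both the overhead and the number of stored states be independent of $n$?*

They cannot, and we determine the exact growth rate.

**Theorem 1.4** (Space complexity of local VAR, informal version of Theorem 4.1). *Let tokens have $d$ coordinates of $p$ bits, where $d,p\ge C\log n$. For a fixed number of layers, the optimal worst-case memory in bits is:*

| Overhead | Window at every scale | Markov window |
|---|---|---|
| $\epsilon=0$ | $\Theta(nw\,dp)$ | $\Theta(nw\,dp)$ |
| any constant $\epsilon>0$ | $\Theta(w^2dp\log(2n/w))$ | $\Theta(w^2dp\log^*(2n/w))$ |

At $w=n$ every entry is $\Theta(n^2dp)$, which is the barrier of [CLK+25] with the word length included.

### 1.1 Our Contributions

- We prove an iterated-logarithm space lower bound for Markov windows and a logarithmic one for windows at every scale. Neither restricts what is stored or the order of the outputs.
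- We give matching algorithms that reproduce the model's output exactly.
- We determine the trade-off as $\epsilon\to0$. For Markov windows of constant radius, we also determine it for growing $\epsilon$.

### 1.2 Roadmap

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 proves the lower bounds, Section 5 gives the algorithms, and Section 6 concludes.

## 2 Related Work

### 2.1 Visual Autoregressive Models

Next-scale prediction is due to [TJY+24], and our Markov model abstracts MVAR [ZLH+25]. Evaluating a pyramid on demand through a cache goes back at least to texture synthesis [WL02]. For diffusion cascades, [Gos25] observes that caching at each level makes the amortized work independent of the number of levels. We determine how many levels must be cached.

### 2.2 KV Cache Compression

The closest works are [CLK+25] and [HO25]. The latter introduced the reduction from INDEX used by the former, and also treated one-dimensional windows. Nearly tight bounds for approximate attention have since been obtained in [CFI+26, LAK26]. These bounds concern summaries of keys and values that cannot be revisited, so they do not apply once recomputation is allowed.

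### 2.3 Time–Space Trade-offs

Line buffers and overlapping strips are standard in image pipelines [RBA+13], and isoperimetry is a standard source of lower bounds for stencils [FV00]. Our treatment of small $\epsilon$ adapts these ideas. Trading checkpoints against recomputation is also classical [Gri92].

Our union bound over memory states follows Borodin and Cook [BC82]. Our use of submatrix ranks follows Abrahamson [Abr91], whose matrix–vector argument essentially covers $w=n$. Those arguments examine time intervals of one length. The iterated logarithm comes from adding the contributions of intervals of many lengths that share a starting point. We know of no earlier space lower bound for local pyramid generation that grows with the number of scales under constant-factor recomputation.

## 3 Preliminary

Logarithms are in base two, and $\log^*x$ is the number of logarithms needed to bring $x$ to at most $1$. Let $n=2^N\ge4$, let $w\in[2,n]$ be a power of two, and put $D=\log(n/w)$. We assume $d,p\ge C\log n$ for a sufficiently large constant $C$. Grid distances are in $\ell_\infty$ unless stated otherwise.

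### 3.1 Local Visual Autoregressive Transformer

A *token* is a pair $\tau=(k,u)$, with scale $0\le k\le N$ and position $u\in\{0,\dots,2^k-1\}^2$. The number $M$ of tokens satisfies $n^2\le M<4n^2/3$. A *state* is an integer vector in $(-2^p,2^p)^d$. Each token has an input $\xi_\tau$ in the same format.

**Definition 3.1** (Windows). The *full-history window* of $(k,u)$ contains the tokens $(k',u')$ with $k'\le k$ and $\|u'-\lfloor u/2^{k-k'}\rfloor\|_\infty\le w$. Its *Markov window* contains only those with $k'=k$.

For $w=n$, the full-history window is the usual VAR attention mask.

**Definition 3.2** (Local VAR transformer). Fix a type of window $\mathcal N(\tau)$. An $L$-layer model computes, for $\tau=(k,u)$ and $1\le j\le L$, the states
$$X^0_\tau=F_0\big(\tau,\xi_\tau,(U_kZ_{k-1})_u\big),\qquad X^j_\tau=F_j(\tau,X^{j-1}_\tau,O^j_\tau),\qquad Z_k(u)=X^L_\tau .$$
Here:

- $O^j_\tau$ is softmax attention with query $W^j_QX^{j-1}_\tau$, keys $W^j_KX^{j-1}_{\tau'}$ and values $W^j_VX^{j-1}_{\tau'}$, for $\tau'\in\mathcal N(\tau)$.
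- $(U_kZ_{k-1})_u$ is a linear combination of entries within distance $2$ of $\lfloor u/2\rfloor$, and is zero for $k=0$. This covers nearest-neighbor, bilinear and bicubic interpolation.
- The position-wise maps $F_j$ account for positional embeddings, residual connections, feed-forward blocks and rounding.

Attention and interpolation use fixed deterministic routines with entrywise error at most $2^{-p}$. We assume that evaluating one state from its predecessors takes $O(w^2dp)$ scratch bits. Model parameters are read-only and are not charged as memory.

The definition in [CLK+25] omits the maps $F_j$. Our algorithms allow arbitrary ones. In our hard instances they write positional features, round, and form linear combinations with position-dependent coefficients.

### 3.2 The Generation Problem

**Definition 3.3** (Generation with overhead $\epsilon$, formal version of Definition 1.2). A deterministic algorithm with $S$ bits of memory is a layered branching program with at most $2^S$ nodes per layer. Each nonterminal node either reads one $\xi_\tau$ and branches on its value, or emits a position together with a state. A randomized algorithm is a distribution over such programs.

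The algorithm has *overhead* $\epsilon$ if every path has at most $(1+\epsilon)M$ reads and $n^2$ emissions. On every input, with probability at least $2/3$, it must emit $(u,Z_N(u))$ for all $u$.

All computation between reads is free. We take $0\le\epsilon\le n$, so programs have at most $n^4$ layers. Let $S_{\rm Markov}(\epsilon)$ and $S_{\rm full}(\epsilon)$ be the least sufficient memory, in the worst case over models of the given type and parameters.

### 3.3 Two Tools

The first lemma is a rank form of the standard uncertainty principle for the Walsh–Hadamard matrix.

**Lemma 3.4.** *Let $W$ be a power of two, and let $H_{a,a'}=2^{\langle a,a'\rangle}$ for $a,a'\in\{0,1\}^{\log W}$. Every submatrix satisfies $\operatorname{rank}H[I,I']\ge|I||I'|/W$.*

*Proof.* It suffices to bound the rank modulo $3$. There $H_{a,a'}=(-1)^{\langle a,a'\rangle}$ and $H^2=W\cdot\mathrm{Id}$, so $H$ is invertible. Hence the rows $I$ have a set $E$ of $|I|$ independent columns. Replacing $E$ by $E\oplus z$ only changes the signs of rows, so these columns are independent too. For uniform $z$, the expected size of $(E\oplus z)\cap I'$ is $|I||I'|/W$. ∎

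Call a function of $(\tau,\tau')$ *simple* if it equals $\langle\phi(\tau),\psi(\tau')\rangle$, where the vectors have $O(\log n)$ coordinates of magnitude $n^{O(1)}$. For example, the squared Euclidean distance between a grid point determined by $\tau$ and one determined by $\tau'$ is simple, with four coordinates.

**Lemma 3.5** (Exact weighted sums). *Let $\alpha$ and $m$ be simple, with $|\alpha|=O(\log n)$ and with $m$ taking nonnegative integer values. Suppose the weights $\omega=e^{\alpha}\mathbf 1[m=0]$ are integers, and each window has a nonzero weight. Suppose $X^0_{\tau'}$ holds, in at most $d/2$ coordinates, an integer vector $v_{\tau'}$ with entries of magnitude at most $2^{p/8}$. Then one layer can compute $\sum_{\tau'\in\mathcal N(\tau)}\omega(\tau,\tau')v_{\tau'}$ exactly.*

*Proof.* Let $F_0$ multiply the features of $\alpha-pm$ by $2^{\lfloor p/2\rfloor}$, round them, and write them in spare coordinates. The matrices $W_Q,W_K$ extract and rescale them, and $W_V$ extracts $v$. Each unnormalized attention weight is then within $p\,n^{O(1)}2^{-p/2}$ of $\omega$.

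There are fewer than $2n^2$ keys. The total weight $\sum_{\tau'}\omega(\tau,\tau')$ lies in $[1,n^{O(1)}]$ and depends only on $\tau$. When $F_1$ multiplies the attention output by this total, it obtains the required sum with error at most $p\,n^{O(1)}2^{p/8-p/2}<1/2$. It then rounds. ∎

## 4 Resolution-Independent Space is Impossible

With the convention $1/0=\infty$, put
$$\mu=\min\{n/w,\ 1+1/\epsilon\},\qquad \lambda=\max\{0,\ \log^*(n/w)-\log^*(1+\epsilon)\}.$$

**Theorem 4.1** (Space complexity of local VAR, formal version of Theorem 1.4). *Fix $L\ge1$. For $0\le\epsilon\le n$,*
$$\Omega\Big(\Big\lceil\frac{w^2}{1+\epsilon}\Big\rceil dp\,(\mu+\lambda)\Big)\le S_{\rm Markov}(\epsilon)\le O\big(w^2dp\,(\mu+\lambda)\big),$$
$$\Omega\Big(\frac{w^2dp\,(\mu+D)}{(1+\epsilon)^3}\Big)\le S_{\rm full}(\epsilon)\le O\big(w^2dp\,(\mu+D)\big).$$
*The lower bounds need only one layer and one head. The algorithms are deterministic and perform at most $(1+\epsilon)M$ state evaluations in each layer.*

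Both lines are tight when $\epsilon=O(1)$. The first is also tight for every $\epsilon$ when $w=O(1)$. This section proves the lower bounds. Any layers after the first act as the identity.

### 4.1 The Schedule Problem

Our hard instances compute linear maps. A *variable* is a vector in $\{0,\dots,2^b-1\}^{d'}$, where $b=\lfloor p/16\rfloor$ and $d'=\lfloor d/10\rfloor$. It has $\beta=bd'=\Theta(dp)$ bits, and $\beta\ge8\log n+4$. Each input holds at most two variables and is otherwise zero.

Certain *designated* outputs equal nonzero linear forms in the variables, with scalar coefficients. We ignore all other outputs, and all reads of tokens that hold no variable.

**Definition 4.2** (Schedules and fresh outputs). A *schedule* is a sequence of token reads and designated outputs in which every designated output occurs once. A read contributes the coordinate forms of its variables, and an output contributes its linear form.

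An output is *fresh* in a suffix of the schedule if its form is outside the real span of the forms contributed earlier in that suffix. The *load* of the schedule is the largest number of fresh outputs in any suffix.

The load is at least $1$, since a suffix may begin with an output. We detect fresh outputs as follows.

**Lemma 4.3.** *Let $\sigma$ be an initial segment of a suffix, and let $V$ be a set of variables not read in $\sigma$. An output of $\sigma$ is fresh if its form, restricted to $V$, is outside the span of the restrictions of the earlier outputs of $\sigma$. In particular, the number of fresh outputs in $\sigma$ is at least the rank of its restricted output forms.*

*Proof.* Restriction to $V$ preserves linear dependences and sends every read of $\sigma$ to zero. ∎

### 4.2 From Schedules to Space

**Lemma 4.4.** *An algorithm with $S$ bits of memory and overhead $\epsilon$ yields a schedule with at most $(1+\epsilon)M$ reads such that:*

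1. *every output is preceded by reads of all variables that occur in its form;*
2. *the load is at most $2S/\beta$.*

*Proof.* Draw the variables independently and uniformly. Fix a deterministic program that succeeds with probability at least $2/3$. We claim that, when this program is started at any fixed node,
$$\Pr[\text{it makes at least $g$ fresh outputs and the first $g$ are correct}]\le2^{-\beta g}.\tag{1}$$

Unfold the program into a tree, and split token reads into single-variable reads. Call a read fresh if its form is outside the span of all earlier forms. Cut each path at its $g$-th fresh output, and keep only paths followed by some input in the event (1).

For such an input, the values of all fresh forms are recorded on the path. They determine the answer to each non-fresh read. The retained tree therefore branches only at fresh reads, with at most $2^\beta$ children. If a path $\pi$ has $f(\pi)$ fresh reads, Kraft's inequality gives $\sum_\pi2^{-\beta f(\pi)}\le1$.

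An input in the event that follows $\pi$ satisfies $f(\pi)+g$ independent linear equations. These determine that many variables from the others, so they hold with probability at most $2^{-\beta(f(\pi)+g)}$. Summing over $\pi$ proves (1).

Let $g$ be the least integer exceeding $(S+4\log n+2)/\beta$. There are at most $n^42^S$ nodes, so the event (1) occurs for some node with probability below $1/4$. Also, by (1), a successful run from the initial node contains a fresh output with probability at most $2^{-\beta}\le1/8$. Some successful run avoids both events. Take its schedule.

The whole schedule has no fresh output. By induction, every output form is in the span of earlier reads, which gives part 1. Its load $G$ satisfies $S\ge G\beta-4\log n-2\ge G\beta/2$, which gives part 2. ∎

### 4.3 Tree Instances

Let $c=w/2$ and $W=c^2$. We arrange the $c\times c$ blocks of the pyramid in a quadtree.

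- A *node* of height $t\in\{0,\dots,D\}$ is a point $v\in\{0,\dots,2^{D-t}-1\}^2$. For $t<D$, its parent is $\lfloor v/2\rfloor$.
- The row-major index of $v$ among nodes of its height, starting at zero, is $\mathrm{id}(v)$.
- Leaves have height $0$. The ancestor of a leaf $\ell$ at height $t$ is $\ell^t$.
- A *channel* is an offset $a\in\{0,\dots,c-1\}^2$, also read as a string of $\log W$ bits.

For $v$ of height $t$, write $[v,a]$ for the token $(N-1-t,\ cv+a)$. It holds variables $x_{v,a}$ and $x'_{v,a}$. The designated output $y_{\ell,a}$ is at position $2(c\ell+a)$ of the last scale. There are $P=W4^D=n^2/4$ such outputs. A *tree instance* has the form
$$y_{\ell,a}=\sum_{a'}H_{a,a'}\,x_{\ell,a'}+(\text{a form in variables of positive height}).\tag{2}$$
The first term will prevent an algorithm from handling the channels one at a time.

Put $\rho=12(1+\epsilon)$, and consider any schedule with at most $(1+\epsilon)M\le\rho P/2$ reads. The rising-sun argument gives a starting point that is economical at every time horizon.

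**Lemma 4.5.** *Some suffix contains at least $P/2$ outputs and has the following property. For every integer $1\le J\le P/2$, its initial segment $\sigma_J$ ending at its $J$-th output contains at most $\rho J$ reads.*

*Proof.* Let $R(j)$ count the reads before the $j$-th output, with $R(0)=0$. Choose $j_0$ maximizing $R(j)-\rho j$. Then $\rho j_0\le R(j_0)\le\rho P/2$, and $R(j_0+J)-R(j_0)\le\rho J$. Start just after output $j_0$, or at the beginning if $j_0=0$. ∎

Through Section 4.5, freshness refers to this one suffix.

**Lemma 4.6.** *Consider a tree instance and $1\le J\le P/2$. Either $\sigma_J$ has at least $J/4$ fresh outputs, or at least $W/(8\rho)$ channels each have at least $J/(4W)$ outputs in $\sigma_J$. Moreover, the load is $\Omega(\lceil W/\rho\rceil)$.*

*Proof.* Call a leaf *busy* if more than $W/2$ of its tokens are read in $\sigma_J$. There are at most $2\rho J/W$ busy leaves.

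Restrict the output forms to the unread variables $x_{\ell,a'}$ of leaves. The resulting matrix is block diagonal, with one block per leaf. By Lemma 3.4, a non-busy leaf with $j$ outputs contributes rank at least $j/2$. If at least $J/2$ outputs belong to non-busy leaves, Lemma 4.3 gives the first alternative.

Otherwise, more than $J/2$ outputs belong to busy leaves. Channels with fewer than $J/(4W)$ outputs account for at most $J/4$ of them. Every other channel accounts for at most $2\rho J/W$, so there are at least $W/(8\rho)$ other channels.

For the last claim, take $J=\lfloor W/(2\rho)\rfloor$. If $J\ge1$, no leaf is busy and the rank is at least $J/2$. If $J=0$, use that the load is at least $1$. ∎

### 4.4 Space Lower Bound Result for Markov Windows

**Theorem 4.7.** *There is an explicit one-layer Markov model, independent of $\epsilon$, for which overhead $\epsilon$ requires $\Omega(\lceil w^2/(1+\epsilon)\rceil\,dp\,(1+\lambda))$ bits.*

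We first explain the idea. Summing the inputs of all ancestors would be easy, because a traversal can add and subtract them in one register. We instead split the heights into bands of rapidly growing length. Each band's sum is multiplied by the index of the node just below the band. That index changes too often for the algorithm to reread the band each time, so each band needs its own register.

*Proof.* **The instance.** Let $h_1=1$ and $h_{i+1}=32^{h_i}$. For each $i$ with $h_{i+1}\le D$, *band $i$* is the set of heights $h_i<t\le h_{i+1}$. Define
$$y_{\ell,a}=\sum_{a'}H_{a,a'}x_{\ell,a'}+\sum_i\ \sum_{t\in\text{band }i}\Big(x_{\ell^t,a}+\mathrm{id}(\ell^{h_i})\,x'_{\ell^t,a}\Big).\tag{3}$$

**The transformer.** Use nearest-neighbor interpolation. The final state of $[v,a]$ will be a triple $(A,B,x_{v,a})$. The map $F_0$ keeps the token's own variables and the interpolated triple, and that triple is the attention value.

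If $v$ is not the root, interpolation places the triple of $[\lfloor v/2\rfloor,a]$ at position $2(c\lfloor v/2\rfloor+a)$. This is within distance $c$ of $cv+a$. Token $[v,a]$ fetches it by Lemma 3.5, with $\alpha=0$ and $m$ the squared Euclidean distance to that position. Root tokens start with $A=B=0$. They and all coarser tokens take $\alpha=m=0$ and ignore attention.

For $v$ of height $t$, the map $F_1$ then performs two updates in order:

1. If $t=h_i$ for some $i$, replace $(A,B)$ by $(A+\mathrm{id}(v)B,\ 0)$.
2. If $t$ lies in a band, add $(x_{v,a},x'_{v,a})$ to $(A,B)$.

At a leaf, $A$ is the double sum in (3).

At scale $N$, each leaf token $[\ell,a]$ has four copies. All copies belonging to $\ell$ lie in one $w\times w$ square. Between copies of $[\ell,a]$ and $[\ell',a']$, take $\alpha=\langle a,a'\rangle\ln2$ and $m=\|\ell-\ell'\|_2^2$. Lemma 3.5 supplies four times the first sum in (3), so $F_1$ can output $y_{\ell,a}$. All values are at most $n^{O(1)}2^b\le2^{p/8}$.

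**The horizons.** Call band $i$ *usable* if $2^{h_i}\ge64\rho^2$. The first $h_i$ satisfying this inequality is below $(64\rho^2)^5$. Also $\log^*h_{i+1}\le\log^*h_i+2$ for $i\ge2$. Hence there are at least $\lambda/2-O(1)$ usable bands.

Keep the higher half of them, rounded up, and let $r\ge\lambda/4-O(1)$ be their number. If $r=0$, Lemmas 4.4 and 4.6 finish the proof. Otherwise each kept band has $2^{h_i}\ge i\ge r$, and so
$$h_{i+1}-h_i\ \ge\ 16^{h_i}\ \ge\ 64\rho^2r4^{h_i}.\tag{4}$$
Set $J_i=4rW4^{h_i}$. By (4), $J_i\le WD/2\le P/2$. We will show that the suffix has at least $r\lceil W/(16\rho)\rceil$ fresh outputs. This is immediate if some $\sigma_{J_i}$ has $J_i/4$ fresh outputs, so assume that none does.

Call a pair $(a,i)$ *good* if, in $\sigma_{J_i}$, channel $a$ has at least $r4^{h_i}$ outputs and fewer than $h_{i+1}-h_i$ reads. By Lemma 4.6, at least $W/(8\rho)$ channels meet the first condition. By Lemma 4.5 and (4), at most $W/(16\rho)$ fail the second. Each kept band therefore belongs to at least $\lceil W/(16\rho)\rceil$ good pairs.

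**One good pair.** Say that an output $y_{\ell,a}$ has *type $i$* if some earlier channel-$a$ output of the suffix lies below $\ell^{h_{i+1}}$, but none lies below $\ell^{h_i}$. The bands are disjoint, so an output has at most one type.

Fix a good pair $(a,i)$. Every leaf has an ancestor $z$ in band $i$ such that $[z,a]$ is not read in $\sigma_{J_i}$. On the variables $(x_{z,a},x'_{z,a})$, the form of $y_{\ell,a'}$ restricts to
$$\begin{cases}(1,\ \mathrm{id}(\ell^{h_i}))&\text{if $a'=a$ and $\ell$ is below $z$},\\ (0,0)&\text{otherwise.}\end{cases}\tag{5}$$

*Case 1: $\sigma_{J_i}$ contains a channel-$a$ output of type $i$.* Let $y_{\ell,a}$ be the first one. All earlier channel-$a$ outputs of the suffix below $\ell^{h_{i+1}}$ have the same ancestor $v$ at height $h_i$, since otherwise one of them would have type $i$. Moreover, $v\ne\ell^{h_i}$.

Choose an unread ancestor $z$ of $\ell$ as above. By (5), all earlier restrictions are multiples of $(1,\mathrm{id}(v))$, and the restriction of $y_{\ell,a}$ is not. By Lemma 4.3, this output is fresh.

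*Case 2: $\sigma_{J_i}$ contains no such output.* Then its channel-$a$ outputs below any one node of height $h_{i+1}$ share their ancestor at height $h_i$. There are thus at most $4^{h_i}$ of them per node, so these outputs reach at least $r$ nodes of height $h_{i+1}$.

Take the first channel-$a$ output below each of these nodes, and choose its unread ancestor $z$. By (5), its restriction is nonzero and all earlier restrictions vanish. Channel $a$ therefore has at least $r$ fresh outputs.

**Adding the bands.** Suppose channel $a$ belongs to $r_a\le r$ good pairs. If one of them is in Case 2, the channel has at least $r_a$ fresh outputs. Otherwise it has fresh outputs of $r_a$ different types. The load is therefore at least
$$\sum_a r_a\ \ge\ r\lceil W/(16\rho)\rceil.$$
Together with the last claim of Lemma 4.6, this gives load $\Omega(\lceil W/\rho\rceil(1+\lambda))$. Apply Lemma 4.4. ∎

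### 4.5 Space Lower Bound Result for Full-History Windows

**Theorem 4.8.** *There is an explicit one-layer full-history model for which overhead $\epsilon$ requires $\Omega(w^2dp\,(1+D)/(1+\epsilon)^3)$ bits.*

*Proof.* Choose a prime $q$ with $4^D+D<q\le2(4^D+D)$. For a leaf $\ell$ and $1\le t\le D$, let $\gamma_{\ell,t}\in\{1,\dots,q-1\}$ be the inverse of $\mathrm{id}(\ell)+t$ modulo $q$. Modulo $q$ this is a Cauchy matrix. All its square submatrices are therefore nonsingular, also over the reals. Define
$$y_{\ell,a}=\sum_{a'}H_{a,a'}x_{\ell,a'}+\sum_{t=1}^D\gamma_{\ell,t}\,x_{\ell^t,a}.$$

All tokens in this sum lie in the window of the output token. To apply Lemma 3.5, reserve separate feature coordinates for each scale of the key:

- For a leaf token $[\ell',a']$, take $\alpha=\langle a,a'\rangle\ln2$ and $m=\|\ell-\ell'\|_2^2$.
- For a key of height $t\ge1$ at position $u'$, take $\alpha=\ln\gamma_{\ell,t}$ and $m=\|u'-(c\ell^t+a)\|_2^2$.
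- At every other scale, take $\alpha=0$ and $m=1$.

This uses $O(\log n)$ coordinates. Queries other than designated outputs take $\alpha=m=0$.

Let $J=\lfloor WD/(32\rho^2)\rfloor\le P/2$, and suppose $J\ge1$. At most $W/(16\rho)$ channels have more than $D/2$ reads in $\sigma_J$. By Lemma 4.6, either the load is at least $J/4$, or at least $W/(16\rho)$ channels each have at least $J/(4W)$ outputs and at most $D/2$ reads.

Each such channel has at least $D/2$ positive heights at which none of its tokens is read. Restrict to the variables $x_{v,a}$ at these channels and heights. The matrix is block diagonal over channels.

In one block, sum the columns of each height. The result is a submatrix of $\gamma$ with at least $J/(4W)$ rows and at least $D/2\ge J/(4W)$ columns. The total rank is therefore at least $J/(64\rho)$.

In every case, including $J=0$, the load is at least $\max\{1,J/(64\rho)\}=\Omega(WD/\rho^3)$. Combine this with the last claim of Lemma 4.6 and apply Lemma 4.4. ∎

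### 4.6 Space Lower Bound Result for Small Overhead

**Theorem 4.9.** *For either type of window, there is an explicit one-layer model for which overhead $\epsilon\le1/32$ requires $\Omega(w^2dp\,\mu)$ bits.*

*Proof.* Give every token one variable, and designate all outputs. Let $\nu_u$ count the last-scale positions within distance $w$ of $u$. Define
$$y_u=\sum_{k<N}x_{(k,\lfloor u/2^{N-k}\rfloor)}+\nu_u\,x_{(N,u)}+\sum_{\|u'-u\|_\infty\le w}x_{(N,u')}.$$
The first sum accumulates through nearest-neighbor interpolation. The last comes from Lemma 3.5, with $\alpha=0$ and $m=(k-k')^2$.

Take the schedule of Lemma 4.4. It reads every token, so at most $4\epsilon n^2/3$ tokens are read more than once. Let $s\ge2$ be the largest power of two not exceeding $\min\{n/c,1/(16\epsilon)\}$. Then $s=\Theta(\mu)$.

Partition the last scale into $c\times c$ blocks, and group the blocks into $s\times s$ squares. Fix a square containing at most $4\epsilon s^2W/3\le sW/12$ tokens that are read more than once.

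Call a block *heavy* once at least $W/2$ of its tokens have been read, and *light* before that. Cut the schedule when exactly half the blocks of the square are heavy. At least $s/2$ heavy blocks then have a light neighbor. Indeed, if one row is entirely heavy and another entirely light, every column is mixed. Otherwise all unmixed rows have the same status, so at least $s/2$ rows are mixed.

Every output in these heavy blocks depends on an unread token of a light neighbor. By part 1 of Lemma 4.4, it comes after the cut. Let $V$ be the variables in these blocks that are read exactly once, before the cut. Then
$$|V|\ge sW/4-sW/12=sW/6.$$
The outputs at the positions of $V$, restricted to $V$, form a strictly diagonally dominant matrix. The load is thus at least $|V|$, and Lemma 4.4 applies. ∎

For $\epsilon>1/32$ we have $\mu\le33$. Theorems 4.7–4.9 therefore prove both lower bounds of Theorem 4.1.

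**Remark 4.10.** Suppose the inputs must be read once and scale by scale, as in the stream of [CLK+25]. In the last instance, cut just before the first read at scale $N$. No output has been made, and the output forms have rank $n^2/4$ on scale $N-1$. This order forces $\Omega(n^2dp)$ bits even for $w=2$.

### 4.7 Space Lower Bound Result for Approximate Computation

**Theorem 4.11.** *For any $\eta\in(0,1)$, the lower bounds of Theorem 4.1 hold for entrywise $(1\pm\eta)$-approximation, with $dp$ replaced by $d$.*

*Proof.* Take $b=\log n$, so that each output coordinate is a nonnegative integer of $O(\log n)$ bits. Take $d'=\lfloor d/(C'\log n)\rfloor$ for a large constant $C'$. The last map can then write the whole output in binary, one bit per coordinate. A $(1\pm\eta)$-approximation of a $0/1$ vector determines it, so Lemma 4.4 still applies. For $C$ large enough, $\beta=bd'=\Omega(d)$ and $\beta\ge8\log n+4$. The load bounds are unchanged. ∎

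## 5 Matching Space Upper Bounds

We now prove the upper bounds of Theorem 4.1. *Level $l$* means scale $N-l$. Memory is counted in states of $O(dp)$ bits, and constants may depend on $L$. Inputs are read only when layer $0$ is evaluated, so it suffices to count evaluations.

### 5.1 Dependency Cones

Put $\delta_j=(2L-j)w+4$. For a set $Q$ of last-scale positions, the *cone* $\mathcal C(Q)$ consists of the states $X^j_{(N-l,u)}$ such that $u$ is within distance $\delta_j$ of $\lfloor z/2^l\rfloor$ for some $z\in Q$.

**Lemma 5.1.** *A cone contains all predecessors of its states.*

*Proof.* Floor division does not increase distances between integer points. An attention predecessor of a layer-$j$ state is therefore within $\delta_j+w=\delta_{j-1}$ of the projection of $Q$ to its level. An interpolation predecessor is within $\lceil\delta_0/2\rceil+2=\delta_L$. ∎

### 5.2 Space Upper Bound Result for Full-History Windows

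Let $C_0$ be a large constant. Let $l_0$ be the least nonnegative integer with $2^{l_0}\ge\min\{C_0/\epsilon,n/w\}$. Then $l_0\le D$ and $2^{l_0}=O(\mu)$.

Split the image into vertical strips of width $w2^{l_0}$, and sweep each from top to bottom. Let $Q_t$ be row $t$ of the current strip. At step $t$, compute the missing states of $\mathcal C(Q_t)$ in dependency order, emit the row, and discard all states outside this cone. Lemma 5.1 gives correctness.

**Memory.** At level $l$, a cone has $O(w^2(2^{l_0-l}+1))$ states. The levels above $D$ have $O(w^2)$ states altogether. We hold at most two cones, so we use $O(w^2(\mu+D))$ states.

**Work.** A state belongs to $\mathcal C(Q_t)$ for an interval of values of $t$, so it is evaluated at most once per strip. If $l_0=D$, there is one strip and no recomputation.

Otherwise, at level $l$ a strip covers at most $w2^{l_0-l}+O(w)$ columns, each with $n/2^l$ rows. Summing over strips and levels gives $M+O(n^2/2^{l_0})$ evaluations per layer. This is at most $(1+\epsilon)M$ for large $C_0$. ∎

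### 5.3 Space Upper Bound Result for Markov Windows

If $l_0=D$, the preceding algorithm already uses $O(w^2\mu)$ states. Otherwise, run the sweep only on levels $l<l_0$, which takes $O(w^2\mu)$ states. By the Markov property, the only other states it needs are last-layer states at level $l_0$. When $l_0=0$, these are the outputs themselves. We supply them from a few checkpoints.

An *$l$-cell* is an aligned square of last-scale positions with side $w2^l$. Let $Y_l(Q)$ be the last-layer states of $\mathcal C(Q)$ at level $l$. For an $l$-cell $Q$, the cone has $O(w^2)$ states at each level $l'\ge l$.

Suppose $Q\subseteq Q'$ and $l'>l$. Then $Y_{l'}(Q')$ contains $Y_{l'}(Q)$. By descending one level at a time, we obtain $Y_l(Q)$ from it with $O(w^2(l'-l))$ evaluations and $O(w^2)$ temporary states.

Put $\theta=\max\{1,\epsilon/C_0\}$, and define checkpoint levels by
$$l_{i+1}=\min\big\{D,\ l_i+\lceil\theta\,2^{(l_i-l_0)/2}\rceil\big\},$$
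stopping at $D$. At each checkpoint level, keep $Y_{l_i}(Q)$ for the $l_i$-cell $Q$ containing the current row of the strip. The checkpoint at level $D$ is computed once, with $O(w^2)$ work and memory. When cells change, refresh the affected checkpoints from coarse to fine, each from the next coarser one.

**Work.** In one strip, checkpoint $i$ is refreshed at most $n/(w2^{l_i})$ times. The cost per strip is at most
$$\sum_i\frac{n}{w2^{l_i}}\cdot O\big(w^2\theta\,2^{(l_i-l_0)/2}\big)=O(\theta nw),$$
because the $l_i-l_0$ are distinct nonnegative integers. There are $n/(w2^{l_0})$ strips. Including the sweep, each layer has $M+O(\theta n^2/2^{l_0})$ evaluations. Since $\theta/2^{l_0}\le\epsilon/C_0$, this is at most $(1+\epsilon)M$.

**Memory.** Write $g_i=l_i-l_0$. Until the cap $D$ is reached, we have $g_1\ge\theta$ and $g_{i+1}\ge\max\{g_i+1,2^{g_i/2}\}$. Hence $g_{i+2}\ge2^{g_i}$ whenever $g_i\ge8$. The number of checkpoints is therefore at most
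$$2\max\{0,\log^*D-\log^*\theta\}+O(1)=O(1+\lambda).$$
Each holds $O(w^2)$ states, so the total is $O(w^2(\mu+\lambda))$ states. This completes the proof of Theorem 4.1. ∎

## 6 Conclusion

With local attention, free ordering and constant overhead, the quadratic memory barrier for VAR becomes logarithmic in the resolution. With the Markov restriction it becomes an iterated logarithm, and no algorithm improves on either rate.

Our lower bounds are worst-case over models, and they use position-dependent maps and full-width token inputs. Particular trained models may need less. We have not determined the dependence on a growing number of layers. For growing overhead, our bounds match only for Markov windows of constant radius.
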